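# ON THE STRENGTH OF LIFTED FACETS OF SET PACKING POLYHEDRA

Claude

*Autonomous unpublished manuscript*

We ask how far the linear relaxation of the node-packing problem can be tightened by lifting variables from zero, the procedure by which Padberg turned odd cycles into facets. For every $\varepsilon>0$ and every fixed $D$ we show that there are graphs on $n$ nodes with no stable set larger than $\varepsilon n$, in which the vector with all entries $\frac12-\varepsilon$ satisfies every sequential or simultaneous lifting of every facet of an induced subgraph with at most $D$ distinct nonzero coefficients. These inequalities, which include all lifted rank facets, therefore leave the worst-case ratio of the node-covering relaxation at 2. The main tool is an ordered graph of large fractional chromatic number that is bipartite in a wide neighbourhood of every cut of its order.

## 1. Introduction

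By way of its intersection graph $G=(N,E)$, a set packing problem can be written as the node-packing problem

$$\text{(P)}\qquad \max\ cx,\quad\text{subject to } x_j+x_k\leqslant 1 \text{ for } jk\in E,\quad x_j=0\text{ or }1\text{ for } j\in N .$$

Let $n=|N|$, let $e$ be the vector of ones, and let $P_I=P_I(G)$ be the convex hull of the solutions of (P), i.e., of the stable sets of $G$. Padberg [14] obtained facets of $P_I$ from cliques and from odd cycles without chords. In the second case he began with an inequality on the cycle and gave the other variables, one after another, the largest admissible coefficients. This *lifting* applies to any facet of an induced subgraph [12], and the variables may also be treated simultaneously [17]. The usual starting points have few distinct coefficients. For example, a *rank* inequality $\sum_{j\in W}x_j\leqslant\alpha(G[W])$ has just one, where $\alpha$ denotes the stability number. The facets of [5, 14, 16], before lifting, are of this kind.

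The edge constraints admit $\frac12e$ in every graph, however small its stable sets are. For this reason the relaxation of the complementary node-covering problem can be off by a factor close to 2. We ask whether lifting removes this defect. Suppose that we take all facets of induced subgraphs with at most $D$ distinct nonzero coefficients and lift each of them in every possible way. Does the ratio drop below 2? We show that for fixed $D$ it does not.

The known lower bounds do not decide this. Arora, Bollobás, Lovász and Tourlakis [1] obtained the ratio 2 for inequalities of small support or small defect, which include the unlifted odd cycle inequalities. Lifting respects neither restriction. Results on linear programs of polynomial size [2] or on hardness of approximation [13] do not apply either, since we place no limit on the number of inequalities or on the work of finding them.

The closest results concern the *Hall ratio* $\max_W |W|/\alpha(G[W])$, which determines the multiples of $e$ that satisfy the unlifted rank inequalities. Dvořák, Ossona de Mendez and Wu [7] found graphs of bounded Hall ratio and unbounded fractional chromatic number. They used random graphs with layers of very different sizes, a device going back to [15]. The recent preprint [9] lowers the Hall ratio by placing the layers over a base graph of large odd girth. We adopt this layered construction. A bound on the Hall ratio, however, does not control lifted inequalities (Remark 2.3). Our new ingredient is a special base graph, together with an order for its layers, which does control them.

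In Section 2 we define liftings and settle the case of odd cycles by a short argument. In Section 3 we construct the base graph. In Section 4 we prove the result for weighted graphs and arbitrary tight starting inequalities with at most $D$ distinct coefficients (Theorem 4.4), and then for unit weights when the starting inequalities are facets (Theorem 4.5). Finally, we show that $\varepsilon n^{1-\varepsilon}$ further rounds of Chvátal–Gomory cuts still leave the ratio close to 2.

## 2. Liftings and odd cycles

For a vector $\pi$ and a node set $X$ we write $\pi(X)=\sum_{j\in X}\pi_j$. A *root* of a valid inequality $\pi x\leqslant\pi_0$ is a stable set $X$ with $\pi(X)=\pi_0$. Recall that every facet of $P_I$ other than $x_j\geqslant0$ has $\pi\geqslant0$ and $\pi_0>0$.

**Definition 2.1.** Let $\pi x\leqslant\pi_0$ be valid for $P_I$, with $\pi\geqslant0$. A nonempty set $W\subseteq N$ is a *seed* of this inequality if $\pi$ is positive on $W$ and $W$ contains a root. The inequality is then a *lifting* of

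$$\sum_{j\in W}\pi_jx_j\leqslant\pi_0 . \tag{2.1}$$

We call $W$ a *facet seed* if (2.1) is a facet of $P_I(G[W])$. We call $W$ *$(D,m)$-simple* if, after at most $m$ nodes are discarded, $\pi$ takes at most $D$ values on $W$.

**Remark 2.2.** Nothing beyond validity and nonnegativity is required of the coefficients outside $W$. The definition thus covers sequential lifting in every order, as well as simultaneous lifting. Every lifted rank facet, and in particular every facet in Theorems 2.4 and 3.3 of [14], has a $(1,0)$-simple facet seed.

**Remark 2.3.** Add to a graph a node $z$ adjacent to all others. The Hall ratio grows by at most 1. But $\{z\}$ is now a root of every facet other than $x_z\geqslant0$. Hence, together with nonnegativity, the liftings of $x_z\leqslant1$ describe the new polytope completely.

When the seed is an odd cycle, the lifted coefficients can be bounded directly.

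**Theorem 2.4.** *Let $G$ have maximum degree at most $\Delta$ and no odd cycle of length at most $g$, where $g\geqslant3$ is an integer. Let $S$ induce a cycle of length $2s+1$. If*

$$\sum_{j\in S}x_j+\sum_{j\notin S}\beta_jx_j\leqslant s$$

*is valid for $P_I$ and $\beta\geqslant0$, then $\beta(N\setminus S)\leqslant(\Delta+1)2^{\Delta+1}|S|/g$.*

**Proof.** Put $q=\lceil |S|/g\rceil\leqslant 2|S|/g$. Delete $q$ nodes from the cycle so as to leave at most $q$ paths, each with at most $g-1$ nodes. In each path choose one of its two colour classes, uniformly and independently. The union $Y$ of the chosen classes is stable, and $|Y|\geqslant\frac12(|S|-2q)\geqslant s-q$.

The neighbours of a node $j\notin S$ on one path all lie in one colour class, since otherwise there is an odd cycle of length at most $g$. So with probability at least $2^{-\Delta}$ the node $j$ has no neighbour in $Y$.

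Let $X\subseteq N\setminus S$ be stable. Its nodes without a neighbour in $Y$ form a stable set together with $Y$, so their coefficients sum to at most $q$. Taking expectations gives $\beta(X)\leqslant2^\Delta q$. Finally, $N\setminus S$ is a union of $\Delta+1$ stable sets. ∎

For every $\varepsilon>0$ there is a $\Delta$ for which graphs with maximum degree at most $\Delta$, stability number at most $\varepsilon n$ and arbitrarily large girth exist [3]. By Theorem 2.4, once the girth is large enough, $(\frac12-\varepsilon)e$ satisfies all their clique inequalities and lifted odd cycle inequalities. This answers our question for the two classes of facets in [14].

The argument depends on the seed being a cycle. In the same graphs the rank inequality $ex\leqslant\alpha(G)$ is violated by a wide margin. General seeds require a different construction.

## 3. Ordered graphs with bipartite fronts

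**Definition 3.1.** Let $H$ be a graph with nodes $1,\dots,M$. The *front* $B_i$ consists of the node $i$ and the ends of all edges $jk$ with $j\leqslant i\leqslant k$.

A connected subgraph that avoids $B_i$ lies entirely below $i$ or entirely above $i$.

The next proof uses interlacing tuples and iterated weak limits, which we borrow from Kalton's work on embeddings into reflexive spaces [10]. We attach sign functions to the tuples in order to make the fronts bipartite.

**Theorem 3.2.** *For every integer $r\geqslant1$ and every $\gamma>0$ there are a graph $H$ with nodes $1,\dots,M$ and weights $w\geqslant0$ of total 1 such that*

(i) *for each $i$, the nodes at distance at most $r$ from $B_i$ induce a bipartite subgraph;*

(ii) *every stable set of $H$ has weight at most $\gamma$.*

**Proof.** Put $k=2r+3$ and $m=r+2$. We define a countable graph $H_\infty$. Its nodes are the pairs $(a,\sigma)$, where $a=(a_1<\dots<a_k)$ is a tuple of positive integers and $\sigma$ assigns a sign $\pm1$ to each integer of $[a_1,a_k]$. Two tuples $a,b$ *interlace* if

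$$a_1<b_1<a_2<b_2<\dots<a_k<b_k ,$$

or if this holds with $a$ and $b$ exchanged. In either case

$$b_{p-1}<a_p\quad(p>1),\qquad a_p<b_{p+1}\quad(p<k). \tag{3.1}$$

Join $(a,\sigma)$ and $(b,\tau)$ if $a,b$ interlace and $\sigma=-\tau$ wherever both are defined.

*Property (i).* Take any finite induced subgraph $H$ of $H_\infty$, and number its nodes so that the middle entry $a_m$ is nondecreasing. Fix a node $i$, and let $t$ be its middle entry. For $0\leqslant\rho\leqslant r+1$, call a node $(b,\tau)$ *$\rho$-central* if

$$b_{m-\rho}\leqslant t\leqslant b_{m+\rho}.$$

By (3.1), a neighbour of a $\rho$-central node is $(\rho+1)$-central when $\rho\leqslant r$.

Every node of $B_i$ is 1-central. This is clear for $i$ itself. The ends of an edge as in Definition 3.1 have tuples $b,b'$ with $b_m\leqslant t\leqslant b'_m$, and (3.1) gives

$$b'_{m-1}<b_m\leqslant t\leqslant b'_m<b_{m+1}.$$

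Consequently every node $(b,\tau)$ within distance $r$ of $B_i$ is $(r+1)$-central, which means that $\tau(t)$ is defined. Colouring these nodes by $\tau(t)$ proves (i).

*Property (ii).* Suppose that no finite induced subgraph has weights as in (ii). By linear programming duality, each of them then has a random stable set containing each of its nodes with probability at least $\gamma$. The stable sets of $H_\infty$ form a compact metrizable space in the product topology. Exhaust $H_\infty$ by finite subgraphs and pass to a weakly convergent subsequence of these distributions. We obtain a random stable set $X$ of $H_\infty$ containing each node with probability at least $\gamma$.

Independently of $X$, give each positive integer an independent uniform sign. Let $\sigma_a$ be the restriction of these signs to $[a_1,a_k]$. In the Hilbert space $L^2$ of the resulting probability space define

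$$f_a=\mathbf 1[(a,\sigma_a)\in X],\qquad g_a=\mathbf 1[(a,-\sigma_a)\in X],\qquad p_a=\mathbb E[f_a\mid X]=\mathbb E[g_a\mid X].$$

These vectors lie in the unit ball, and $\langle p_a,1\rangle\geqslant\gamma$. Since $X$ is stable,

$$\langle f_a,g_b\rangle=0\qquad\text{if $a,b$ interlace.} \tag{3.2}$$

Since signs on disjoint intervals are independent,

$$\langle f_a,g_b\rangle=\langle p_a,p_b\rangle\qquad\text{if } a_k<b_1. \tag{3.3}$$

Fix a nonprincipal ultrafilter on the positive integers. Given a family $(u_a)$ in the unit ball, take weak limits along the ultrafilter in $a_k$, then in $a_{k-1}$, and so on down to $a_1$. These limits exist by weak compactness. Call the result $u_\infty$.

Now let $(u_a)$ and $(v_b)$ be two such families, and prescribe any relative order of $2k$ distinct entries of $a$ and $b$. Take successive limits of $\langle u_a,v_b\rangle$, always in the largest remaining entry. That entry is the last remaining entry of one of the two tuples, and it occurs in only one factor. Hence the result is $\langle u_\infty,v_\infty\rangle$, whichever order was prescribed.

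Applying this to (3.2) and to (3.3), we get

$$0=\langle f_\infty,g_\infty\rangle=\langle p_\infty,p_\infty\rangle\geqslant\langle p_\infty,1\rangle^2\geqslant\gamma^2,$$

a contradiction. ∎

**Remark 3.3.** An odd cycle of length at most $2r+1$ lies within distance $r$ of each of its nodes. By (i), $H$ contains no such cycle. Neither does any graph with a homomorphism to $H$, i.e., with a map to $H$ that sends edges to edges.

## 4. Layered graphs and lifted facets

Throughout this section we fix $0<\varepsilon<\frac12$ and an integer $D\geqslant1$, and we put

$$r=\lceil (D+2)/\varepsilon\rceil,\qquad \gamma=\varepsilon/4,\qquad \delta=1/(6r).$$

The first lemma is a standard argument on long paths of nodes of degree two; compare [8].

**Lemma 4.1.** *Suppose that a graph has no odd cycle shorter than $2r+1$, and that any $z$ of its nodes span at most $(1+\delta)z$ edges. Then it has a homomorphism to the cycle $C_{2r+1}$.*

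**Proof.** Take a smallest counterexample, with $z$ nodes and $y$ edges. It is connected, has minimum degree at least 2, and is not a cycle. Suppressing the nodes of degree 2 gives a multigraph of minimum degree at least 3. If this multigraph has $q$ edges, it has at most $2q/3$ nodes, so

$$q\leqslant3(y-z)\leqslant3\delta y=y/(2r).$$

Hence one of its edges represents a path, possibly closed, of length at least $2r$. Delete the interior nodes of this path and map the rest to $C_{2r+1}$. Any two nodes of $C_{2r+1}$, equal or not, are joined by walks of every length at least $2r$. So the map extends, a contradiction. ∎

Take $H$, $M$ and $w$ from Theorem 3.2. For a large integer $\nu$ put

$$K=2M^2/\varepsilon,\qquad \theta_1=\varepsilon/2,\qquad \theta_{i+1}=\delta\theta_i/8,\qquad n_i=\lceil\nu^{1-\theta_i}\rceil .$$

Comparing exponents shows that, for all sufficiently large $\nu$,

$$n_1+\dots+n_i\leqslant2n_i\ \ (i\leqslant M),\qquad 2n_M\leqslant\varepsilon\nu/2,\qquad (2\nu)^{1-\varepsilon}\leqslant n_1, \tag{4.1}$$

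$$(D+1)K\,n_i\,(1+\nu^{2\theta_{i+1}})\leqslant\nu^{1-\theta_i/2}\qquad(i<M). \tag{4.2}$$

Let $N$ be the disjoint union of *layers* $V_1,\dots,V_M$ with $|V_i|=n_i$. Write $\varphi(v)=i$ for $v\in V_i$, and let $V_{>i}$ and $V_{<i}$ denote the unions of the layers above and below $i$.

**Lemma 4.2.** *For all sufficiently large $\nu$ there is a graph $G$ on $N$ such that $\varphi$ is a homomorphism to $H$ and*

(a) *if $ij$ is an edge of $H$, then any sets $A\subseteq V_i$ and $B\subseteq V_j$ with $|A|\geqslant\gamma n_i$ and $|B|\geqslant\gamma n_j$ are joined by an edge;*

(b) *every node of $V_i$ has degree at most $\nu^{2\theta_i}$;*

(c) *for $i<M$, any $z\leqslant\nu^{1-\theta_i/2}$ nodes of $V_{>i}$ span at most $(1+\delta)z$ edges.*

**Proof.** Put $d=2/\gamma^2$. For each edge $ij$ of $H$ with $i<j$, join each pair in $V_i\times V_j$ independently with probability $d/n_i$. We show that each property fails with probability tending to zero as $\nu\to\infty$. Note that $|N|\leqslant\nu$.

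(a) For a given edge $ij$ with $i<j$, the probability of failure is at most

$$2^{n_i+n_j}\exp(-d\gamma^2n_j)\leqslant(4\exp(-2))^{n_j}.$$

(b) The degree of a node of $V_i$ is a sum of independent zero–one variables with mean at most $Md\nu^{\theta_i}$. By Chernoff's bound, for large $\nu$ it exceeds $\nu^{2\theta_i}$ with probability at most $2^{-\nu^{2\theta_i}}$. Now sum over all nodes.

(c) Inside $V_{>i}$ every edge has probability at most $p=d\nu^{\theta_{i+1}-1}$. For the values of $z$ in question and large $\nu$ we have

$$3zp\leqslant3d\nu^{\theta_{i+1}-\theta_i/2}<1 .$$

Put $q=\lfloor(1+\delta)z\rfloor+1$. The probability that some $z$ nodes span at least $q$ edges is at most

$$\binom{\nu}{z}\binom{z^2}{q}p^q\leqslant\Big(\frac{3\nu}{z}\Big)^{z}(3zp)^{(1+\delta)z}=\big[\,9\nu p\,(3zp)^\delta\,\big]^z .$$

Since $(1+\delta)\theta_{i+1}-\delta\theta_i/2\leqslant-\delta\theta_i/4$, the bracket is $O(\nu^{-\delta\theta_i/4})$, uniformly in $z$. The sum over $z\geqslant1$ therefore tends to zero. ∎

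Fix such a graph $G$, with $\nu$ large enough for (4.1) and (4.2). For $U\subseteq N$, let $i(U)$ be the least index $i$ with $|U|\leqslant Kn_i$. It exists because $|N|\leqslant2n_M$. Put

$$U^*=U\setminus V_{<i(U)} .$$

If $i(U)=1$, then $U^*=U$. Otherwise $|V_{<i(U)}|\leqslant2n_{i(U)-1}<2|U|/K$. In both cases

$$|U\setminus U^*|\leqslant 2|U|/K. \tag{4.3}$$

A lifting places its new coefficients on the neighbours of the seed. We therefore need to know that $U^*$ is nearly bipartite together with all its neighbours. This is where the fronts are used.

**Lemma 4.3.** *Let $W_0,\dots,W_D\subseteq N$, and let $Z$ consist of the nodes of $W_0^*\cup\dots\cup W_D^*$ and all their neighbours. Then $G$ has a random stable set containing each node of $Z$ with probability at least $\frac12(1-\varepsilon)$.*

**Proof.** Let $J=\{i(W_0),\dots,i(W_D)\}$. For $i\in J$, let $h_i(v)$ be the distance in $H$ from $\varphi(v)$ to $B_i$, possibly infinite. For adjacent nodes $u,v$ of $G$ we have $h_i(u)\leqslant h_i(v)+1$. For $\rho\in\{1,\dots,r\}$ put

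$$Z_\rho=\{v\in Z:\ h_i(v)\neq\rho\text{ for all } i\in J\}.$$

We claim that $G[Z_\rho]$ has a homomorphism to $C_{2r+1}$.

Let $Q$ be the node set of a component of $G[Z_\rho]$. For each $i\in J$, either $h_i<\rho$ throughout $Q$ or $h_i>\rho$ throughout $Q$. If the first case occurs for some $i$, then $G[Q]$ is bipartite by Theorem 3.2(i), and so it maps to $C_{2r+1}$.

Otherwise $h_i\geqslant2$ on $Q$ for all $i\in J$. Let $Q^+$ consist of $Q$ and all its neighbours in $G$. Then $\varphi(Q^+)$ is connected and avoids $B_i$. Hence, for each $i\in J$, the set $Q^+$ lies in $V_{<i}$ or in $V_{>i}$.

Let $L$ be the set of indices $l$ for which $W_l^*$ meets $Q^+$. It is nonempty because $Q\subseteq Z$. Let $i$ be the largest value of $i(W_l)$ with $l\in L$. The corresponding set $W_l^*$ avoids $V_{<i}$, so $Q^+\subseteq V_{>i}$. In particular $i<M$.

Every node of $Q$ is equal or adjacent to a node of $W_l^*\cap Q^+$ for some $l\in L$. There are at most $(D+1)Kn_i$ nodes of the latter kind, and by Lemma 4.2(b) each has degree at most $\nu^{2\theta_{i+1}}$. By (4.2),

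$$|Q|\leqslant\nu^{1-\theta_i/2}.$$

Lemma 4.2(c) and Remark 3.3 now show that Lemma 4.1 applies to $G[Q]$. This proves the claim.

Choose $\rho$ uniformly, and take the preimage in $Z_\rho$ of a uniformly chosen maximum stable set of $C_{2r+1}$. A node of $Z$ is missing from $Z_\rho$ for at most $D+1$ values of $\rho$. It is therefore selected with probability at least

$$\frac{r-D-1}{r}\cdot\frac{r}{2r+1}\geqslant\frac12-\frac{D+2}{2r}\geqslant\frac{1-\varepsilon}{2}.\qquad ∎$$

**Theorem 4.4.** *The graph $G$ has weights $c\geqslant0$ of total 1 under which every stable set has weight at most $\varepsilon/2$. Nevertheless, $(\frac12-\varepsilon)e$ satisfies every valid inequality that has a $(D,n_1)$-simple seed. Here $n_1\geqslant|N|^{1-\varepsilon}$.*

**Proof.** Put $c_v=w_i/n_i$ for $v\in V_i$, and let $X$ be stable. By Lemma 4.2(a), the indices $i$ with $|X\cap V_i|\geqslant\gamma n_i$ form a stable set of $H$. These layers contribute at most $\gamma$ to $c(X)$, by Theorem 3.2(ii). The other layers also contribute at most $\gamma$. Thus $c(X)\leqslant\varepsilon/2$. The bound on $n_1$ follows from (4.1).

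Now let $\pi x\leqslant\pi_0$ have a $(D,n_1)$-simple seed $W$. Partition $W$ into sets $W_0,\dots,W_D$, some possibly empty, such that $|W_0|\leqslant n_1$ and $\pi$ is constant on each of the others. Put $W'=W_0^*\cup\dots\cup W_D^*$, and let $Z$ be as in Lemma 4.3. Averaging the inequality over the random stable set of that lemma gives

$$\tfrac12(1-\varepsilon)\,\pi(Z)\leqslant\pi_0 . \tag{4.4}$$

It remains to bound $\pi(N\setminus Z)$. Every layer is stable, so $\pi(W)\leqslant M\pi_0$. We have $W_0^*=W_0$, and applying (4.3) to $W_1,\dots,W_D$ yields

$$\pi(W\setminus W')\leqslant 2\pi(W)/K\leqslant 2M\pi_0/K .$$

Let $Y\subseteq W$ be a root. Then $\pi(Y\cap W')\geqslant\pi_0-2M\pi_0/K$. No node outside $Z$ belongs to $W'$ or has a neighbour in it. So for each $i$, the disjoint sets $V_i\setminus Z$ and $Y\cap W'$ have a stable union. Validity gives $\pi(V_i\setminus Z)\leqslant2M\pi_0/K$, and summing over $i$,

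$$\pi(N\setminus Z)\leqslant2M^2\pi_0/K=\varepsilon\pi_0 . \tag{4.5}$$

By (4.4) and (4.5),

$$(\tfrac12-\varepsilon)\,\pi(N)\leqslant\frac{1-2\varepsilon}{1-\varepsilon}\,\pi_0+\frac{\varepsilon}{2}\,\pi_0\leqslant(1-\varepsilon)\pi_0+\frac\varepsilon2\,\pi_0\leqslant\pi_0 .\qquad ∎$$

For small $\varepsilon$ the weights in Theorem 4.4 cannot all be equal, because $ex\leqslant\alpha(G)$ has a $(1,0)$-simple seed. They can be made equal if the seeds are facet seeds, as they are in the lifting procedure.

Replace each node $v$ of $G$ by $\lfloor\nu c_v\rfloor+1$ pairwise nonadjacent *copies*, and join copies of adjacent nodes. Call the resulting graph $G'$, and let $n'$ be its number of nodes.

**Theorem 4.5.** *We have $\alpha(G')\leqslant\varepsilon n'$. The vector $(\frac12-\varepsilon)e$ satisfies*

(i) *every valid inequality for $P_I(G')$ with a $(D,(n')^{1-\varepsilon})$-simple facet seed;*

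(ii) *every facet of $P_I(G')$ whose coefficients take at most $D$ positive values on some root.*

**Proof.** By (4.1) we have $\nu\leqslant n'\leqslant\nu+|N|\leqslant2\nu$, and hence $(n')^{1-\varepsilon}\leqslant n_1$. Also

$$\alpha(G')\leqslant\varepsilon\nu/2+|N|\leqslant\varepsilon n'.$$

Given a valid inequality $\pi'x\leqslant\pi_0$ for $P_I(G')$, let $\pi_v$ be the sum of $\pi'$ over the copies of $v$. We call $\pi x\leqslant\pi_0$ its *projection*. It is valid for $P_I(G)$ and has the same sum of coefficients. By Theorem 4.4, it suffices to find a $(D,n_1)$-simple seed of the projection.

We use one observation about a facet with positive right-hand side. Its affine hull misses the origin, so its roots do not all satisfy a nontrivial homogeneous linear equation. In particular, every node lies in a root. Moreover, two copies $u,u'$ of the same node cannot both have positive coefficients, for then every root would satisfy $x_u=x_{u'}$.

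(i) Let $W$ be the facet seed, and apply the observation in $G'[W]$. The set $W$ contains at most one copy of each node, and each $u\in W$ lies in a root contained in $W$. Any other copy of the same node can be added to this root, so its coefficient is zero. Thus the image of $W$ in $G$ carries the same coefficients as $W$, and it is the required seed.

(ii) The facets $x_j\geqslant0$ are clearly satisfied. For any other facet, the observation shows that projection preserves the positive coefficients. The nodes of the given root that have positive coefficients then project to a $(D,0)$-simple seed. ∎

Let $Q^0$ be the set of all $x\geqslant0$ satisfying the inequalities in Theorem 4.5(i). These include the edge constraints and the bounds $x_j\leqslant1$. Up to scaling there are finitely many starting facets, and the liftings of each form a rational polytope. So $Q^0$ is a rational polytope.

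Let $Q^{t+1}$ be the Chvátal–Gomory closure of $Q^t$ [4]. It is obtained by adding $ax\leqslant\lfloor b\rfloor$ whenever $a$ is integral and $ax\leqslant b$ is valid for $Q^t$. We combine our theorems with the shrinking argument of [6].

**Corollary 4.6.** *For $t\leqslant\varepsilon(n')^{1-\varepsilon}$, the maximum of $ex$ over $Q^t$ is at least $(\frac12-2\varepsilon)n'$. Hence the minimum size of a node cover of $G'$ is at least $(1-\varepsilon)/(\frac12+2\varepsilon)$ times the lower bound $\min\{ey:\ e-y\in Q^t\}$. This factor tends to 2 as $\varepsilon\to0$.*

**Proof.** The polytope $Q^0$ is down-closed in the nonnegative orthant. For such a polytope, replacing the negative entries of $a$ by zeros preserves validity and strengthens the cut. So only cuts with $a\geqslant0$ are needed, and every $Q^t$ is down-closed.

Put $m=(n')^{1-\varepsilon}$ and $\lambda_t=(\frac12-\varepsilon)(1-1/m)^t$. We show by induction that $\lambda_te\in Q^t$. For $t=0$ this is Theorem 4.5. For the induction step, let $ax\leqslant b$ be valid for $Q^t$, with $a\geqslant0$ integral and nonzero.

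If $b>m$, then

$$\lambda_{t+1}\,ae\leqslant(1-1/m)b<b-1<\lfloor b\rfloor .$$

If $b\leqslant m$, let $\pi$ be the projection of $a$, and let $\pi_0$ be the largest $\pi$-weight of a stable set of $G$. Then $\pi_0\leqslant\lfloor b\rfloor$, since $Q^t\supseteq P_I(G')$. As $\pi$ is integral, a root of $\pi x\leqslant\pi_0$ inside the support of $\pi$ has at most $m\leqslant n_1$ nodes. It is therefore a $(D,n_1)$-simple seed. Theorem 4.4 gives $\lambda_{t+1}\,ae\leqslant\lambda_0\,\pi(N)\leqslant\lfloor b\rfloor$.

This completes the induction. For $t\leqslant\varepsilon m$ we have $\lambda_t\geqslant(\frac12-\varepsilon)(1-\varepsilon)\geqslant\frac12-2\varepsilon$. Finally, every node cover of $G'$ has at least $(1-\varepsilon)n'$ nodes. ∎

**Remark 4.7.** In Theorem 4.4 the constant $D$ cannot be replaced by $1+\log_2 n$ when $\varepsilon$ is small. Take any graph and weights $c\geqslant0$, scaled to have maximum 1, and let $z\geqslant1$ be the optimal value of (P). Round each $c_j$ down to a power of 2, and replace rounded values below $1/n$ by zero. The resulting vector $c'$ has at most $1+\log_2n$ positive values, and $c\leqslant2c'+(2/n)e$. The tight valid inequality with left-hand side $c'x$, together with $0\leqslant x\leqslant e$, then implies $cx\leqslant2z+2\leqslant4z$.

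## 5. Conclusions

Padberg [14] pointed out that a single odd cycle can generate several facets, with coefficients anywhere between 0 and the right-hand side. In the worst case this variety does not strengthen the relaxation. The edge constraints alone give the ratio 2 for node covering [11], and for each fixed $D$ the ratio is still 2 after we add all liftings of facets with at most $D$ distinct nonzero coefficients. In the graphs of Theorem 4.5, a facet that cuts off $(\frac12-\varepsilon)e$ has more than $D$ distinct positive coefficients on every one of its roots. Lifting from zero preserves the roots of the starting inequality, so such a facet can only be lifted from an inequality that already has more than $D$ distinct coefficients.

Two questions remain open. First, Theorem 3.2 is proved by compactness, so we have given no bound on the size of our graphs in terms of $\varepsilon$ and $D$. We do not know how fast $D$ may grow with $n$, beyond the limit in Remark 4.7. Second, we have considered only liftings from faces on which variables are fixed at zero. Liftings from other faces, such as those on which certain clique inequalities are tight, are not covered by our argument.
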